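# Strong consistency of resistant estimators in Poisson and Gamma models with missing responses and non-random designs, with an exact threshold for the Gamma model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianco, Boente and Rodrigues proved the strong consistency of bounded-deviance estimators for independent and identically distributed data with responses missing at random. We study these estimators, in fixed dimension, when the covariates and the missingness indicators are arbitrary non-random sequences. For the log–Gamma model, and for the Poisson model with means bounded away from zero, we give an error bound valid simultaneously for all sample sizes. It allows for outliers and for nuisance estimators that stay in a bounded set without converging.

Let $I_n$ be a truncated version of the smallest eigenvalue of the observed design. Suppose that the number of outliers and the iterated logarithm of the largest standardized covariate are $o(I_n)$. Then the minimizer over a ball of radius $R_n\to\infty$, possibly infinite, is strongly consistent if
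$$\liminf I_n/\min\{\log n,\log\log R_n\}>c^*,$$
where $c^*$ is explicit. For the unweighted log–Gamma estimator with a fixed tuning constant, no smaller constant works for all designs, in any dimension. The same is true for the unweighted Poisson estimator at the null parameter. For bounded covariates we also derive an almost sure influence function expansion.

*AMS subject classifications:* 62F35, 62F12, 62J12

*Keywords:* Fixed design; Generalized linear models; Missing data; Robust estimation; Strong consistency

## 1. Introduction

Poisson and Gamma regression are the usual generalized linear models for counts and for positive skewed responses. Since a few atypical observations can ruin the maximum likelihood fit, several authors have proposed to minimize a bounded function of the deviances; see Bianco and Yohai [4], Croux and Haesbroeck [9] and Bianco et al. [3]. Bianco, Boente and Rodrigues [2] adapted this approach to responses missing at random. Their Propositions 3.1 and 3.2 give strong consistency for independent and identically distributed (i.i.d.) data, assuming Fisher-consistency, equicontinuity and entropy conditions, and consistent nuisance estimators. The later consistency theorems of Valdora and Yohai [15,16] for other bounded losses also concern i.i.d. data.

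When the covariates are chosen by the experimenter, or nonresponse increases with time, information may accumulate at very different speeds in different directions. For least squares, Lai et al. [12] showed that strong consistency only requires the smallest eigenvalue of $\sum_{i\le n}\mathbf x_i\mathbf x_i^{\mathrm T}$ to diverge. Chen et al. [6] gave a parallel statement for quasi-likelihood estimators, and Yohai and Maronna [21] obtained weak consistency of monotone M-estimators under the same condition. Strong consistency results for M-estimators have used conditions on the ratio of the extreme eigenvalues [7] or on the maximal leverage [19].

Among finite-sample results, the time-uniform bounds of [5] treat convex losses and i.i.d. data, and those of [20] involve the condition number of the design. The Hellinger bounds of Baraud and Chen [1] hold for every design. They concern a different estimator and contain a term of order $\log n$.

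In this paper we determine how much information the estimators of [2] need. Divergence of the smallest eigenvalue is not enough, even with bounded covariates and no outliers. The minimizer may return infinitely often to points whose distance from the true parameter is doubly exponential in that eigenvalue. For the log–Gamma model, we show that the worst-case threshold is
$$c^*\min\{\log n,\log\log R_n\},$$
where $R_n$ is the radius of the search region and $c^*$ depends only on the loss and the error distribution. For the unrestricted estimator it is $c^*\log n$. The sufficient condition extends to weighted and propensity estimators and to Poisson means bounded away from zero. It requires a mild bound on the growth of the covariates, but no separate bound on the largest eigenvalue. We do not know of an earlier result identifying this threshold for a bounded loss.

Section 2 describes the estimators. The consistency results are stated in Section 3 and the influence function expansion in Section 4. Section 5 contains some final comments. All proofs are in the Appendix.

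## 2. Robust inference

### 2.1. The robust estimators

Let $(\mathbf x_i,\delta_i)\in\mathbb R^k\times\{0,1\}$, $i\ge1$, be a non-random sequence. The response $y_i$ is observed when $\delta_i=1$. The observed responses are independent with means $\mu_i=\exp(\mathbf x_i^{\mathrm T}\boldsymbol\beta)$, and are either Poisson or Gamma with a common shape parameter $\tau$. The sampling scheme of [2] reduces to this one by conditioning on the covariates and the indicators.

Given a weight function $w_1:\mathbb R^k\to[0,1]$, put $w_i=\delta_iw_1(\mathbf x_i)$ and
$$S_n(\mathbf b,\nu)=\sum_{i=1}^n w_i\,\omega(\mathbf x_i,\nu)\,\rho(y_i,\mathbf x_i^{\mathrm T}\mathbf b,\nu).$$
The nuisance parameter $\nu\in\mathcal N$ collects the tuning constant and the parameters of a working model for the propensity. The *simplified estimator* corresponds to $\omega\equiv1$. For the *propensity estimator*, $1/\omega$ is the working propensity, which need not be correctly specified.

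We call $\mathbf b\in\mathcal B$ a *$\Delta$-minimizer over $\mathcal B$* if, for some $\nu\in\mathcal N$,
$$S_n(\mathbf b,\nu)\le\inf_{\mathbf b'\in\mathcal B}S_n(\mathbf b',\nu)+\Delta .$$
Thus $\nu$ may depend on the data in any way.

### 2.2. The loss functions

Let $\phi$ be bounded and nondecreasing. In the log–Gamma model,
$$\rho(y,u,\nu)=\phi\{d(y,e^u)/\nu_1\},\qquad d(y,\mu)=y/\mu-1-\log(y/\mu),$$
where the first coordinate $\nu_1$ of $\nu$ is the tuning constant.

In the Poisson model, with probability function $f(y,\mu)$ and $d(y,\mu)=y\log(y/\mu)-y+\mu$,
$$\rho(y,u,\nu)=\phi\{d(y,e^u)\}+G(e^u),\qquad G(\mu)=\sum_{y\ge0}f(y,y)\int_{d(y,\mu)}^\infty\phi'(t)e^{-t}\,dt .$$
Since $f(y,\mu)=f(y,y)e^{-d(y,\mu)}$, differentiation shows that $G$ is the correction term of [2], up to a constant. The same identity gives $0\le G\le\sup\phi'$.

We use the following assumptions.

**A1.** $\phi(0)=0$, $\phi'$ is nonnegative and Lipschitz, and $\phi'(t)+|\phi''(t)|=O(t^{-3})$ almost everywhere as $t\to\infty$. In the log–Gamma model $\phi'(0)>0$. In the Poisson model $\phi'>0$ on $[0,1]$.

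**A2.** $\mathcal N$ is a bounded subset of a Euclidean space, on which $\nu_1$ is bounded below by a positive constant. On $\{w_1>0\}$, the function $\omega\ge1$ is bounded and is Lipschitz in $\nu$, uniformly in $\mathbf x$.

**A3.** In the Poisson model, $\inf\{\mu_i:w_i>0\}>0$.

**Remark 2.1.** Assumption **A1** covers the bisquare function $1-(1-t)_+^3$ in the log–Gamma model. In both models it covers the function of [9], and that of [4] with tuning constant larger than one. Assumption **A3** holds whenever $w_1$ has bounded support.

Since $\rho$ is bounded, replacing $o$ triples $(y_i,\mathbf x_i,\delta_i)$ by arbitrary ones changes $S_n$ uniformly by $O(o)$. A minimizer computed from the contaminated sample is therefore an $O(o)$-minimizer for the clean one. In this way the results below cover outliers chosen after seeing the data.

### 2.3. Fisher-consistency

Put $\sigma_i=\pi_i=1$ in the log–Gamma model. In the Poisson model put $\sigma_i=\max(1,\sqrt{\mu_i})$ and $\pi_i=\min(1,\mu_i^2)$. For $w_i>0$, define
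$$\ell_i(s,\nu)=\omega(\mathbf x_i,\nu)\{\rho(y_i,\mathbf x_i^{\mathrm T}\boldsymbol\beta+s/\sigma_i,\nu)-\rho(y_i,\mathbf x_i^{\mathrm T}\boldsymbol\beta,\nu)\},\qquad m_i=\mathbb E\ell_i .$$
Primes denote derivatives in $s$. Part (b) of the next lemma is a quantitative form of Fisher-consistency, a property that [2] assumes in the Poisson case.

**Lemma 2.1.** *Under **A1** and **A2** there is $K\ge1$, independent of the design and of $\boldsymbol\beta$, with the following properties.*

*(a) $|\ell_i|\le K$, and $\ell_i$ is the sum of a non-random function and a function $g_i$ with $g_i(0,\nu)=0$. The function $g_i$ is continuous, has total variation at most $K$ in $s$, and is $K$-Lipschitz in $\nu$. On $|s|\le2$, $g_i'$ is bounded by $K$ and $K$-Lipschitz in $(s,\nu)$.*

*(b) $Km_i\ge\mathbb Eg_i^2$ and $Km_i(s,\nu)\ge\pi_i\min(1,s^2)$.*

*(c) On $|s|\le2$, $m_i'$ is Lipschitz, $m_i'(0,\nu)=0$ and $|m_i''(s,\nu)-q_i(\nu)|\le K|s|$ almost everywhere. Here $q_i$ is $K$-Lipschitz and $\pi_i/K\le q_i\le K$.*

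## 3. Consistency results

Write $\mathrm{LL}(x)=\log\log\max(x,e^e)$ and
$$D_n(\mathbf v)=\sum_{i=1}^nw_i\min\{1,(\sigma_i\mathbf x_i^{\mathrm T}\mathbf v)^2\},\qquad I_n=\min_{\|\mathbf v\|=1}D_n(\mathbf v),\qquad X_n=\max_{i\le n,\,w_i>0}\sigma_i\|\mathbf x_i\| .$$
Define $I_n^\pi$ in the same way as $I_n$, with $w_i\pi_i$ in place of $w_i$. When $X_n$ is bounded, both have the order of the smallest eigenvalue of $\sum_{i\le n}w_i\mathbf x_i\mathbf x_i^{\mathrm T}$.

**Theorem 3.1.** *Let $t\ge0$. Each of the following bounds holds with probability at least $1-e^{-t}$, simultaneously for all $n$, all $\Delta\ge0$ and all $\Delta$-minimizers $\mathbf b$ over sets containing the unit ball centred at $\boldsymbol\beta$.*

*(a) Under **A1**–**A3**,*
$$I_n\min\{1,\|\mathbf b-\boldsymbol\beta\|^2\}\le C\{\mathrm{LL}(X_n+I_n+\|\mathbf b-\boldsymbol\beta\|)+\Delta+t\}.$$

*(b) Under **A1** and **A2**,*
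$$I_n^\pi\min\{1,\|\mathbf b-\boldsymbol\beta\|^2\}\le C\{\log(n+1)+\Delta+t\}.$$

*The constant $C$ depends only on $k,\tau,\phi,\mathcal N$ and the bounds in the assumptions.*

**Remark 3.1.** Suppose that $\mathrm{LL}(X_n)+\Delta=o(I_n)$. By (a), almost surely for large $n$, each $\Delta$-minimizer is either within $o(1)$ of $\boldsymbol\beta$ or at distance at least $\exp\exp(cI_n)$, for a constant $c>0$.

Part (b) uses standard tools and serves to recover the i.i.d. theory. Let $p(\mathbf x)$ be the propensity, and suppose that $P\{p(\mathbf x)w_1(\mathbf x)\mathbf x^{\mathrm T}\mathbf v\ne0\}>0$ for every $\mathbf v\neq\mathbf 0$. This condition is necessary for Fisher-consistency. By the uniform strong law on the sphere, $I_n^\pi/n$ has a positive limit, so every $o(n)$-minimizer over $\mathbb R^k$ is strongly consistent. This includes the propensity estimator of [2] when, on $\{w_1>0\}$, $p$ is bounded away from zero and its estimator converges uniformly almost surely: take $\omega=1/p$.

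To decide when distant minimizers occur, define
$$\theta^*=\sup\{\theta>0:\ \mathbb E\,e^{-\theta\ell_i(s,\nu)}\le1\text{ for all }i,s,\nu\},\qquad m_\infty=\liminf_{|s|\to\infty}\ \inf_{i,\nu}m_i(s,\nu),$$
and
$$c^*=\frac1{\theta^*m_\infty}.$$
By Lemma 2.1, $\log\mathbb Ee^{-\theta\ell_i}\le-\theta m_i+\theta^2\mathbb Eg_i^2\le0$ for $\theta\le1/(2K)$. Hence $\theta^*>0$. Under **A3** we also have $m_\infty>0$.

For non-random radii $R_n\in(0,\infty]$, put
$$\mathcal B_n=\{\mathbf b\in\mathbb R^k:\|\mathbf b\|\le R_n\},\qquad\kappa_n=\min\{\log n,\mathrm{LL}(R_n)\}.$$
The estimators of [2] correspond to $R_n=\infty$, so that $\kappa_n=\log n$.

**Theorem 3.2.** *Assume **A1**–**A3** and $R_n\ge\|\boldsymbol\beta\|+1$ for large $n$. Let $\widehat{\boldsymbol\beta}_n$ be a $\Delta_n$-minimizer over $\mathcal B_n$. If $\mathrm{LL}(X_n)+\Delta_n=o(I_n)$ and*
$$\liminf_{n\to\infty}I_n/\kappa_n>c^*,$$
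*then, almost surely, $\widehat{\boldsymbol\beta}_n\to\boldsymbol\beta$ and*
$$\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|^2=O\left(\frac{\mathrm{LL}(X_n+I_n)+\Delta_n}{I_n}\right).$$

In the setting of the next theorem the functions $\ell_i$ are identically distributed, so $c^*$ depends neither on the design nor on $k$.

**Theorem 3.3.** *Assume **A1**. Let $\delta_i\equiv w_1\equiv\omega\equiv1$ and fix the tuning constant. Consider the log–Gamma model with any $\boldsymbol\beta$, or the Poisson model with $\boldsymbol\beta=\mathbf 0$. Let $k\ge1$, let $0<c<c^*$, and let $R_n\in(0,\infty]$ be nondecreasing with limit $\infty$. Then there is a design with*
$$\|\mathbf x_i\|\le1,\qquad\liminf_{n\to\infty} I_n/\kappa_n\ge c,$$
*for which, almost surely, every sequence of $1$-minimizers over $\mathcal B_n$ is unbounded.*

**Remark 3.2.** In Theorem 3.3 the estimator still converges in probability, by Proposition A.3(i) with $\mathbf u=\mathbf 0$. Thus weak and strong consistency require different amounts of information.

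The theorems also provide a remedy. If $X_n$ is bounded, for instance because $w_1$ has bounded support, any radius $R_n\to\infty$ with $\mathrm{LL}(R_n)=o(I_n)$ gives strong consistency as soon as $I_n\to\infty$.

## 4. Influence functions

Theorems 4.1 and 4.2 of [2] compute the influence functions of the two estimators, from which the asymptotic variances are obtained heuristically. For bounded covariates, the underlying expansion holds almost surely, however unbalanced the design is. Let $\Psi=\partial\rho/\partial u$, and let
$$\mathbf A_n(\nu)=\sum_{i=1}^nw_iq_i(\nu)\sigma_i^2\mathbf x_i\mathbf x_i^{\mathrm T}$$
be the Hessian of $\mathbb ES_n(\cdot,\nu)$ at $\boldsymbol\beta$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, suppose that $X_n$ is bounded and that $\widehat{\boldsymbol\beta}_n$ minimizes $S_n(\cdot,\widehat\nu_n)$ over $\mathcal B_n$, with $\widehat\nu_n\in\mathcal N$. Put $\mathbf A_n=\mathbf A_n(\widehat\nu_n)$ and*
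$$\mathrm{IF}_{n,i}=-w_i\,\omega(\mathbf x_i,\widehat\nu_n)\,\Psi(y_i,\mathbf x_i^{\mathrm T}\boldsymbol\beta,\widehat\nu_n)\,\mathbf A_n^{-1}\mathbf x_i .$$
*Then, almost surely,*
$$\Big\|\mathbf A_n^{1/2}\Big(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta-\sum_{i=1}^n\mathrm{IF}_{n,i}\Big)\Big\|=O\big(I_n^{-1/2}\log I_n\big).$$

## 5. Concluding remarks

The threshold reflects a balance between two quantities. Because the loss is bounded, a distant fit can discard the informative observations at a cost of about $m_\infty I_n$. It can gain about $\kappa_n/\theta^*$ by fitting the most favourable of about $e^{\kappa_n}$ short runs of the remaining observations. This gain has the form of Iglehart's law [11] for the largest excursion of a random walk with negative drift.

The threshold is exact in the worst case over designs; individual designs may need less information. We have not treated the boundary case $I_n/\kappa_n\to c^*$, and we do not claim that the condition on $X_n$ is optimal. For Poisson means that approach zero, only Theorem 3.1(b) is proved.

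## Appendix

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

**Proof of Lemma 2.1.** By **A2** it is enough to take $\omega\equiv1$.

*The log–Gamma model.* Put $\bar d(x)=e^x-1-x$ and $\varrho(x)=\phi\{\bar d(x)/\nu_1\}$. The error $\xi=\log(y_i/\mu_i)$ has density $p\propto e^{-\tau\bar d}$. Take $g_i=\ell_i=\varrho(\xi-s)-\varrho(\xi)$. Part (a) follows from **A1** and $|\bar d'|+\bar d''\le C(1+\bar d)$.

We have $m_i(s)=\int\varrho(x)\{p(x+s)-p(x)\}\,dx$, and the first three derivatives of $p$ are integrable. This gives (c), with $q_i=-\int\varrho'p'>0$. Moreover,
$$m_i(s)=\int_0^\infty\phi'(t)\big[P\{\bar d(\xi)\le\nu_1t\}-P\{\bar d(\xi-s)\le\nu_1t\}\big]dt .$$
As in [3], this is positive for $s\ne0$, because $\{\bar d\le\nu_1t\}$ is an upper level set of $p$. As $|s|\to\infty$, it tends to $\phi(\infty)-\mathbb E\varrho(\xi)>0$, uniformly in $\nu_1$. By (c) and compactness, $m_i\ge c\min(1,s^2)$. Since $|g_i|\le K\min(1,|s|)$, (b) follows.

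*The Poisson model.* Drop the index $i$. Put $u=\log\mu+s/\sigma$, $d=d(y,e^u)$, $d_0=d(y,\mu)$ and $g=\phi(d)-\phi(d_0)$. The total variation of $g$ is at most $2\sup\phi$.

Taylor's formula in $y$ gives $(y-e^u)^2\le2d\max(y,e^u)$, whence $|y-e^u|\le\sqrt{2de^u}+2d$. Thus, for $|s|\le2$,
$$\{\phi'(d)+|\phi''(d)|\}\,|y-e^u|^j\le C\sigma^j,\qquad 0\le j\le3.\tag{A.1}$$
Let $\psi=\phi'(d)(e^u-y)$. Then $|\psi|\le C\sigma$ and $|\partial_u\psi|\le C\sigma^2$, which proves (a).

The definition of $G$ yields a representation of Bregman type (compare [10]):
$$m(s)=\sum_yf(y,\mu)\int_{d_0}^{d}\phi'(t)(1-e^{d_0-t})\,dt .$$
The factor $1-e^{d_0-t}$ has the sign of $t-d_0$, and its modulus is at least $c|\phi(t)-\phi(d_0)|$. Hence $m\ge c\,\mathbb Eg^2$.

If $d_0\le1$, then **A1** gives $|g|\ge c\min(1,|d-d_0|)$. For $\mu<1$, the term $y=0$ therefore gives $\mathbb Eg^2\ge c\mu^2\min(1,s^2)$.

For $\mu\ge1$, there are at least $\max(2,\sqrt\mu)$ integers with $|y-\mu|\le\sqrt\mu$. They satisfy $d_0\le(y-\mu)^2/\mu\le1$ and, by Stirling's formula, $f(y,\mu)\ge c/\sqrt\mu$. For $s\neq0$ we can write $d-d_0=s(y^*-y)/\sigma$, with $y^*$ independent of $y$. At least half of these integers satisfy $|y-y^*|\ge\sqrt\mu/8$. Thus $\mathbb Eg^2\ge c\min(1,s^2)$, and (b) holds.

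Finally, $\sigma m'=\sum_y\psi\,\{f(y,\mu)-f(y,e^u)\}$. Almost everywhere,
$$\sigma^2m''=\sum_y\partial_u\psi\,\{f(y,\mu)-f(y,e^u)\}+Q(u),\qquad Q(u)=\sum_y\phi'(d)(y-e^u)^2f(y,e^u).$$
For $|s|\le2$ we have $\sum_y|\partial_uf(y,e^u)|\le C\sigma$. By (A.1), the first sum is $O(\sigma^2|s|)$ and $|Q'|\le C\sigma^3$. This proves (c) with $q=Q(\log\mu)/\sigma^2$. The lower bound on $q$ follows from (b). □

**Notation and two standard facts.** From now on $\mathbf x_i$ stands for $\sigma_i\mathbf x_i$, and we put $\mathbf x_i=\mathbf 0$ when $w_i=0$. We often suppress $\nu$. Write $w(E)=\sum_{i\in E}w_i$, $\zeta_i=\ell_i-m_i=g_i-\mathbb Eg_i$ and
$$F_n(\mathbf v)=S_n(\boldsymbol\beta+\mathbf v)-S_n(\boldsymbol\beta)=\sum_{i\le n}w_i\ell_i(\mathbf x_i^{\mathrm T}\mathbf v).$$
Note that $D_n(\mathbf v)\ge I_n\min(1,\|\mathbf v\|^2)$.

(F1) For every probability measure $Q$ on the pairs $(i,y_i)$, the functions $g_i(\mathbf x_i^{\mathrm T}\mathbf v,\nu)$, indexed by $(\mathbf v,\nu)$, have $L^1(Q)$ covering numbers at most $(C/\epsilon)^C$ for $\epsilon\le1$. Indeed, for fixed $\nu$, $g_i$ is a difference of bounded continuous monotone functions. Their subgraphs are determined by linear inequalities in $\mathbf v$, so the covering bound for VC classes [17, Theorem 2.6.7] applies. A net of $\mathcal N$ takes care of $\nu$.

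(F2) Let $f_i(\alpha)$ be independent processes. Let $\mathrm{dist}$ be a pseudometric with
$$\sum_i\|f_i(\alpha)-f_i(\alpha')\|_\infty^2\le C\,\mathrm{dist}^2(\alpha,\alpha'),$$
diameter at most $L$, and covering numbers $N(\epsilon)$. The inequalities of Hoeffding and Dudley [18, Theorem 8.1.6] show that, with probability at least $1-2e^{-t}$, the oscillation of $\sum_i(f_i-\mathbb Ef_i)$ is at most
$$C\int_0^L\sqrt{\log N(\epsilon)}\,d\epsilon+CL\sqrt t .$$

**Proof of Theorem 3.1(b).** We use symmetrization with an offset, as in [14]. Fix $n$ and put $f_i=-w_ig_i(\mathbf x_i^{\mathrm T}\mathbf v)$ and $p_i=f_i^2/(4K)$. By Lemma 2.1(b), $\sum_i\mathbb Ep_i\le\mathbb EF_n/4$. Hence
$$\tfrac12\mathbb EF_n-F_n\le W:=\sup_{\mathbf v,\nu}\sum_{i\le n}\{f_i+p_i-\mathbb E(f_i+p_i)-p_i-\mathbb Ep_i\}.$$
Introduce an independent copy of the sample and independent random signs $\epsilon_i$. The Jensen and Cauchy–Schwarz inequalities give
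$$\mathbb Ee^{cW}\le\mathbb E\exp\Big[2c\sup_{\mathbf v,\nu}\sum_{i\le n}\{\epsilon_i(f_i+p_i)-p_i\}\Big].$$
Given the data, (F1) reduces the supremum to $Cn^C$ points, with bounded error. Since $(f_i+p_i)^2\le Cp_i$, each point contributes at most one when $c$ is small. Thus $\mathbb Ee^{cW}\le Cn^C$.

Markov's inequality and a union bound give $W\le C\{\log(n+1)+t\}$ for all $n$, with probability at least $1-e^{-t}$. It remains to use $F_n(\mathbf b-\boldsymbol\beta)\le\Delta$ and $K\,\mathbb EF_n(\mathbf v)\ge I_n^\pi\min(1,\|\mathbf v\|^2)$. □

In the rest of the Appendix **A3** holds, and we enlarge $K$ so that Lemma 2.1 is valid with $\pi_i=1$.

The first lemma isolates the observations at which $D_n$ may be truncated. Removing a small set of heavy rows is an idea used for Tukey regression in [8], and the determinant argument goes back to [13].

**Lemma A.1.** *Let $r\ge1$ and $\Lambda\ge3$.*

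*(i) For each $n$ there is a set $E$ with $w(E)\le k^2r$ such that $D_n(\mathbf z)\le r$ implies $|\mathbf x_i^{\mathrm T}\mathbf z|\le1$ for all $i\le n$ outside $E$.*

*(ii) If $X_N\le\Lambda$, there is a single set $E$ with $w(E)\le Cr\log\Lambda$ for which this implication holds for all $n\le N$ and all $\|\mathbf z\|\le\Lambda$.*

**Proof.** (i) In the compact set $\{D_n\le r,\ \|\mathbf z\|\le R\}$, choose $\mathbf z_1,\dots,\mathbf z_k$ with largest absolute determinant. By Cramer's rule, every point of the set is a combination of them with coefficients in $[-1,1]$. If $|\mathbf x_i^{\mathrm T}\mathbf z|>1$ at some such point, then $\sum_j\min\{1,(\mathbf x_i^{\mathrm T}\mathbf z_j)^2\}\ge1/k$. These indices thus have total weight at most $k^2r$. Let $R\to\infty$.

(ii) To each $\vartheta\in[0,r+2]$ attach a list of indices, initially empty. Put $\mathbf T_\vartheta=\Lambda^{-2}\mathbf I+\sum\mathbf x_j\mathbf x_j^{\mathrm T}$, the sum running over the current list. Process $i=1,\dots,N$ in order, and let
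$$V_i=\{\vartheta:\mathbf x_i^{\mathrm T}\mathbf T_\vartheta^{-1}\mathbf x_i>1/2\}.$$
If $V_i$ has Lebesgue measure at least one, put $i$ in $E$ and append it to the lists in a subset of $V_i$ of measure $w_i$.

Each insertion multiplies $\det\mathbf T_\vartheta$ by at least $3/2$. A list of length $p$ therefore satisfies $(3/2)^p\le(1+p\Lambda^4)^k$, so $p\le C\log\Lambda$. Integration over $\vartheta$ bounds $w(E)$.

Now let $i\le n$, $i\notin E$ and $D_n(\mathbf z)\le r$. At step $i$, the lists with $\sum_j\min\{1,(\mathbf x_j^{\mathrm T}\mathbf z)^2\}\ge1$ have measure at most $r$. Hence some $\vartheta\notin V_i$ has $\mathbf z^{\mathrm T}\mathbf T_\vartheta\mathbf z\le2$. The Cauchy–Schwarz inequality gives $|\mathbf x_i^{\mathrm T}\mathbf z|\le1$. □

The second lemma rests on the orthogonality of successive least squares weights exploited in [12]. Write
$$\mathbf a(n,\mathbf z)=\big(\sqrt{w_i}\,\mathbf x_i^{\mathrm T}\mathbf z\,1_{\{i\le n\}}\big)_{i\ge1}\in\ell^2.$$

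**Lemma A.2.** *Let $\Lambda\ge3$. The positive integers can be split into at most $C\log\Lambda$ intervals with the following property. For $r\ge1$, consider the vectors $\mathbf a(n,\mathbf z)$ with $n$ in a given interval and*
$$\|\mathbf a(n,\mathbf z)\|^2\le r,\qquad\|\mathbf z\|\le\Lambda,\qquad\|\mathbf A_n(\nu)\mathbf z\|\le\Lambda\ \text{ for some }\nu.$$
*For $\epsilon\le1$, they can be covered by $(Cr/\epsilon)^C$ balls of radius $\epsilon$.*

**Proof.** Put $\mathbf T_n=\Lambda^{-2}\mathbf I+\mathbf A_n(\nu)$ and $\mathbf P_n=\mathbf T_n^{-1}+\Lambda^{-2}\mathbf I$. The matrices $\mathbf P_n$ decrease in $n$ and lie between $\Lambda^{-2}\mathbf I$ and $2\Lambda^2\mathbf I$. For different values of $\nu$ they are comparable up to a constant factor. Split the integers according to $\lfloor\log\det\mathbf P_n\rfloor$ at one fixed $\nu$. On each resulting interval, $\log\det\mathbf P_n$ varies by at most $C$ for every $\nu$.

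The vector $\mathbf p=\mathbf T_n\mathbf z$ satisfies $\mathbf p^{\mathrm T}\mathbf P_n\mathbf p\le Cr$. Moving $\nu$ by $\epsilon$ changes $\mathbf T_n$ by a matrix between $-C\epsilon\mathbf T_n$ and $C\epsilon\mathbf T_n$. With $\mathbf p$ fixed, this moves $\mathbf a(n,\mathbf T_n^{-1}\mathbf p)$ by at most $C\epsilon\sqrt r$. We may therefore fix $\nu$ in an $\epsilon$-net.

Using the determinant again, split the interval into at most $C/\epsilon^2$ pieces on which $\mathbf P_m\preceq(1+\epsilon^2)\mathbf P_n$, where $m$ is the first point of the piece. With $\mathbf z_n=\mathbf T_n^{-1}\mathbf p$,
$$\begin{aligned}K^{-1}\|\mathbf a(n,\mathbf z_n)-\mathbf a(m,\mathbf z_m)\|^2&\le(\mathbf z_n-\mathbf z_m)^{\mathrm T}\mathbf T_m(\mathbf z_n-\mathbf z_m)+\mathbf z_n^{\mathrm T}(\mathbf T_n-\mathbf T_m)\mathbf z_n\\&=\mathbf p^{\mathrm T}(\mathbf P_m-\mathbf P_n)\mathbf p\le C\epsilon^2r .\end{aligned}$$
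The vectors $\mathbf a(m,\mathbf z_m)$ lie in a ball of radius $C\sqrt r$ in a space of dimension at most $k$. Thus $(C/\epsilon)^C$ balls of radius $C\epsilon\sqrt r$ suffice. Rescale $\epsilon$. □

For $|a|\le1/2$, let $b^*=b$ if $|b|\le1$, and $b^*=a+b$ otherwise. Define
$$h_i(a,b)=\zeta_i(a+b)-\zeta_i(a)+m_i(b^*),\qquad H_n(\mathbf u,\mathbf z)=\sum_{i\le n}w_ih_i(\mathbf x_i^{\mathrm T}\mathbf u,\mathbf x_i^{\mathrm T}\mathbf z).$$
Then $H_n(\mathbf 0,\mathbf z)=F_n(\mathbf z)$, and
$$\ell_i(a+b)-\ell_i(a)\ge h_i(a,b)+q_iab-K|ab|(|a|+|b|).\tag{A.2}$$
For $|b|\le1$, this follows from $m_i(a+b)-m_i(a)-m_i(b)=\int_0^a\int_0^bm_i''(s+s')\,ds'\,ds$. For $|b|>1$, it follows from $m_i(a)\le Ka^2$ and $|q_iab|\le K|a|b^2$.

**Proposition A.3.** *Suppose that $\mathbb Ee^{-\bar\theta\ell_i(s,\nu)}\le1$ for all $i,s,\nu$, and let $0<\theta<\bar\theta$. There are $\eta>0$, $a_0\in(0,1/2]$ and $C$, independent of $N$ and of the design, with the following properties. Let $\nu$ range over $\mathcal N$, and let $\mathbf u$ range over $\{\max_{i\le N}|\mathbf x_i^{\mathrm T}\mathbf u|\le a_0\}$.*

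*(i) With the supremum over $\nu$, $\mathbf u$ and $\mathbf z\in\mathbb R^k$,*
$$\mathbb E\sup e^{-\theta\{H_N(\mathbf u,\mathbf z)-\eta D_N(\mathbf z)\}}\le C.$$

*(ii) Let $\Lambda\ge\max(3,X_N)$. With the supremum over $n\le N$, $\nu$, $\mathbf u$ and all $\mathbf z$ satisfying $\|\mathbf z\|\le\Lambda$ and $\|\mathbf A_n(\nu)\mathbf z\|\le\Lambda$,*
$$\mathbb E\sup e^{-\theta\{H_n(\mathbf u,\mathbf z)-\eta D_n(\mathbf z)\}}\le C\log\Lambda.$$

*Both bounds remain true, with the same matrices $\mathbf A_n$, for any other losses that satisfy the exponential condition, Lemma 2.1(a) and $Km_i\ge\min(1,s^2)$.*

The exponent one on $\log\Lambda$ is what makes $c^*$ independent of the dimension.

**Proof.** Write $\alpha=(n,\nu,\mathbf u,\mathbf z)$ and $Y(\alpha)=H_n(\mathbf u,\mathbf z)-\eta D_n(\mathbf z)$.

*Step 1: a single point.* Fix $\theta<\theta_1<\theta_2<\bar\theta$ and put $\chi(x)=e^{-x}-1+x$. By strict convexity and $\chi''(0)>0$, there is $\gamma<\theta_2/\bar\theta$ such that $\chi(\theta_2x)\le\gamma\chi(\bar\theta x)$ on $[-K,K]$. Therefore
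$$\mathbb Ee^{-\theta_2\ell_i}\le1-(\theta_2-\gamma\bar\theta)m_i .$$
For $|a|\le a_0$, the variable $h_i(a,b)-\ell_i(b^*)$ is centred and bounded by $2Ka_0\min(1,|b|)$. Also $|b^*|\ge|b|/2$. If $a_0$ is small, the Hölder and Hoeffding inequalities give $\mathbb Ee^{-\theta_1h_i(a,b)}\le e^{-c_1\min(1,b^2)}$ for some $c_1>0$.

Take $\eta=c_1/(2\theta_1)$. Since $w_i\le1$, Jensen's inequality and independence yield
$$\mathbb Ee^{-\theta_1Y(\alpha)}\le e^{-c_1D_n(\mathbf z)/2}.\tag{A.3}$$

*Step 2: regular sets.* For $r=2,4,8,\dots$, let $\Theta_r$ consist of the points with $r/2<D_n(\mathbf z)\le r$. Let $\Theta_1$ consist of those with $D_n(\mathbf z)\le1$. Call $\Theta\subset\Theta_r$ *regular* if there are an integer $n_0$ and disjoint sets $E'\subset[1,n_0]$ and $E''$ such that:

- $w(E')\le k^2r$ and $w(E'')\le1$;
- each point of $\Theta$ has $n\ge n_0$, and $|\mathbf x_i^{\mathrm T}\mathbf z|\le1$ for all $i\le n$ outside $E'\cup E''$;
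- the vectors $\mathbf a(n,\mathbf z)$, with the coordinates in $E'\cup E''$ deleted, have covering numbers at most $(Cr/\epsilon)^C$.

In case (i), $\Theta_r$ is regular by Lemma A.1(i), since the remaining vectors lie in a ball of radius $\sqrt r$ and dimension at most $k$.

In case (ii), take $E$ from Lemma A.1(ii). Deleting the observations in $E$ changes $\mathbf A_n\mathbf z$ by at most $Cr\Lambda^4$. Apply Lemma A.2 to the other observations, with $Cr\Lambda^4$ in place of $\Lambda$. Refine its intervals so that $\lfloor w(E\cap[1,n])\rfloor$ is constant on each. This produces at most $Cr\log\Lambda$ intervals $[n_0,n_1]$.

For each of them, let $E''=E\cap(n_0,n_1]$. Let $E'$ be the intersection of $E\cap[1,n_0]$ with the set given by Lemma A.1(i) at time $n_0$. The coordinates in $(E\cap[1,n_0])\setminus E'$ again range over a ball of radius $\sqrt r$ and dimension at most $k$. Hence $\Theta_r$ is a union of at most $Cr\log\Lambda$ regular sets.

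It remains to prove that every regular set satisfies
$$\mathbb E\sup_\Theta e^{-\theta Y}\le Cr^Ce^{-cr},\tag{A.4}$$
since summation over the regular sets and over $r$ then gives (i) and (ii).

*Step 3: oscillations.* Put $f_i(\alpha)=w_i1_{\{i\le n\}}\{g_i(\mathbf x_i^{\mathrm T}(\mathbf u+\mathbf z))-g_i(\mathbf x_i^{\mathrm T}\mathbf u)\}$, so that $Y-\mathbb EY=\sum_i(f_i-\mathbb Ef_i)$. By Lemma 2.1(a), (F2) applies to the terms outside $E'\cup E''$ with
$$\mathrm{dist}(\alpha,\alpha')=\|\mathbf a(n,\mathbf z)-\mathbf a(n',\mathbf z')\|+\sqrt r\,\Big\{\max_{i\le N}|\mathbf x_i^{\mathrm T}(\mathbf u-\mathbf u')|+\|\nu-\nu'\|\Big\},$$
the first norm being taken over the remaining coordinates. The covering numbers are at most $(Cr/\epsilon)^C$.

Using also (F1), split $\Theta$ into at most $Cr^C$ cells within which
$$\mathrm{dist}(\alpha,\alpha')\le1,\qquad\sum_{i\in E'}\mathbb E|f_i(\alpha)-f_i(\alpha')|\le1.$$
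In a given cell, choose $\alpha_0$ minimizing $\mathbb EY$ up to an error of one. The terms in $E''$ have a bounded sum. So, throughout the cell,
$$Y(\alpha)\ge Y(\alpha_0)-O_1-O_2-C.$$
Here $O_1$ is the oscillation of the centred sum outside $E'\cup E''$, and
$$O_2=\sup_\alpha\sum_{i\in E'}p_i(\alpha,y_i),\qquad p_i=|f_i(\alpha)-f_i(\alpha_0)|\le4K.$$

Fix $M>0$. By (F2), $\mathbb Ee^{MO_1}\le Cr$.

To bound $O_2$, let $y_i^0=y_i$, let $y_i^1,\dots,y_i^L$ be independent copies, and put $T_i=\sum_{j=0}^Lp_i(\alpha,y_i^j)$. Since $\sum_{E'}\mathbb Ep_i\le1$, Jensen's inequality gives
$$\mathbb Ee^{MO_2}\le e^{ML}\,\mathbb E\sup_\alpha\exp\Big[M\sum_{i\in E'}\{2p_i(\alpha,y_i^0)-T_i\}\Big].$$
Condition on the unordered samples $\{y_i^0,\dots,y_i^L\}$. The $y_i^0$ are then independent and uniform on these samples. By (F1), the supremum reduces to $Cr^C$ points, with bounded error.

On $[0,4K]$ we have $e^{2Mp}\le1+C_Mp$. For fixed $\alpha$, the $i$th factor thus has conditional mean at most $\exp[\{C_M/(L+1)-M\}T_i]$. This is at most one if $L$ is a large enough constant. Hence $\mathbb Ee^{MO_2}\le Cr^C$.

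For $M$ large, Hölder's inequality and (A.3) give (A.4) on each cell, and therefore on $\Theta$. □

Apply (ii) for integers $1\le j\le l$, with $\Lambda=\exp(e^l)$, to the times with $X_n\le\exp(e^j)$ and to $\|\mathbf u\|\le a_0\exp(-e^j)$. Monotone convergence allows infinitely many times. Use Markov's inequality with failure probability $e^{-t-1}l^{-3}$, and sum over $j$ and $l$. We obtain an event $\Omega_t$, of probability at least $1-e^{-t}$, on which
$$H_n(\mathbf u,\mathbf z)\ge\eta D_n(\mathbf z)-\theta^{-1}\{\mathrm{LL}(\Lambda)+3\log\mathrm{LL}(\Lambda)+t\}-C\tag{A.5}$$
for all $n$ and $\nu$, whenever
$$\Lambda\ge B\ge\max(X_n,e^e),\qquad\|\mathbf u\|\le a_0B^{-3},\qquad\|\mathbf z\|\le\Lambda,\qquad\|\mathbf A_n\mathbf z\|\le\Lambda.$$
In the next lemma and in the proof of Theorem 3.1(a) we take $\bar\theta=1/(2K)$ and $\theta=\bar\theta/2$.

**Lemma A.4.** *Let $0<\eta'\le\min(\eta/2,a_0)$. There is a constant $C_0$ such that the following holds on $\Omega_t$. Suppose that $F_n(\mathbf v)\le\inf_{\|\mathbf u\|\le1}F_n(\mathbf u)+\Delta$. For $0<\epsilon\le1$, put*
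$$B=\max(X_n,\|\mathbf v\|,e^e),\qquad T=1+\Delta+t,\qquad\Lambda_*=(C_0B^4T/\epsilon)^8.$$
*Then $\mathbf v=\mathbf u+\mathbf z$, where $\|\mathbf u\|\le\eta'\epsilon B^{-3}$, $\|\mathbf z\|\le B$, $\|\mathbf A_n\mathbf z\|\le B\Lambda_*$ and*
$$H_n(\mathbf u,\mathbf z)\le\eta'D_n(\mathbf z)+\Delta+K^2/\eta'.\tag{A.6}$$
*Moreover, let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\mathbf A_n$, with orthonormal eigenvectors $\mathbf e_j$, and put $v_j=\mathbf e_j^{\mathrm T}\mathbf v$. Whenever $\lambda_j\ge\Lambda_*$,*
$$\lambda_jv_j^2\le CB^4\{\mathrm{LL}(\lambda_j)+T\}.\tag{A.7}$$

**Proof.** Put $\|\mathbf u\|_4^4=\sum_{i\le n}w_i(\mathbf x_i^{\mathrm T}\mathbf u)^4$, $\mathbf u_j=\sum_{l<j}v_l\mathbf e_l$ and $\mathbf z_j=\mathbf v-\mathbf u_j$. Call $\mathbf u$ *small* if
$$\|\mathbf u\|\le\frac{\eta'\epsilon}{2KB^5},\qquad\|\mathbf u\|_4\le\frac1B.$$
We have $\mathbf u_j^{\mathrm T}\mathbf A_n\mathbf z_j=0$ and $\sum_{i\le n}w_i(\mathbf x_i^{\mathrm T}\mathbf z_j)^2\le B^4D_n(\mathbf z_j)$. If $\mathbf u_j$ is small, summing (A.2) and using the Cauchy–Schwarz inequality gives
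$$\Delta\ge F_n(\mathbf v)-F_n(\mathbf u_j)\ge H_n(\mathbf u_j,\mathbf z_j)-K\sqrt{D_n(\mathbf z_j)}-\tfrac12\eta'D_n(\mathbf z_j).$$
So (A.6) holds for $(\mathbf u_j,\mathbf z_j)$.

The vector $\mathbf u_1=\mathbf 0$ is small. Suppose that $\mathbf u_1,\dots,\mathbf u_j$ are small and $\lambda_j\ge\Lambda_*$. Combining (A.6) with (A.5) at $\Lambda=B\lambda_j\le\lambda_j^2$, we get $D_n(\mathbf z_j)\le C\{\mathrm{LL}(\lambda_j)+T\}$. This gives (A.7), with $C$ independent of $C_0$.

For large $C_0$, the right side of (A.7) is at most $\lambda_j^{1/4}$. Since $\|\mathbf e_j\|_4^4\le KB^2\lambda_j$, it follows that
$$|v_j|\le\Lambda_*^{-3/8},\qquad\|v_j\mathbf e_j\|_4\le(KB^2)^{1/4}\Lambda_*^{-1/8}.$$
The same bounds hold at the earlier indices. Summing them shows that $\mathbf u_{j+1}$ is small, if $C_0$ is large enough.

Stop at the first $j$ with $\lambda_j<\Lambda_*$, or at $j=k+1$, and take $(\mathbf u,\mathbf z)=(\mathbf u_j,\mathbf z_j)$. □

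**Proof of Theorem 3.1(a).** Work on $\Omega_t$. Put $\mathbf v=\mathbf b-\boldsymbol\beta$ and $\epsilon=\min(1,\|\mathbf v\|)$. We may assume that $\epsilon^2I_n\ge1$. Apply Lemma A.4 with $\eta'=\min(\eta/2,a_0)$. Since $\|\mathbf z\|\ge\epsilon/2$, (A.5) and (A.6) give
$$\epsilon^2I_n/4\le D_n(\mathbf z)\le C\{\mathrm{LL}(B\Lambda_*)+T\}.$$
As $1/\epsilon\le\sqrt{I_n}$, the right side is at most $C\{\mathrm{LL}(X_n+I_n+\|\mathbf v\|)+\Delta+t\}$. □

**Proof of Theorem 3.2.** The hypotheses imply $I_n\to\infty$. Almost surely, $\Omega_t$ occurs for some integer $t$. By Theorem 3.1(a), it is enough to show that $\mathbf v_n=\widehat{\boldsymbol\beta}_n-\boldsymbol\beta$ is almost surely bounded.

Choose $\theta<\theta^*$ and a small $\gamma>0$ such that
$$\limsup\kappa_n/I_n<\theta(1-2\gamma)(m_\infty-\gamma).\tag{A.8}$$
For each integer $r\ge1$, let $n_r$ be the first $n$ with $I_n\ge r$. Introduce the losses
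$$\ell_i^{(r)}=\begin{cases}\gamma m_i,&i\le n_r,\\ \ell_i,&i>n_r,\end{cases}\qquad\qquad\ell_i^\circ=\zeta_i+\gamma m_i,$$
and let $H^{(r)}$ and $H^\circ$ be the associated processes. For $n\ge n_r$,
$$H_n=H_n^{(r)}+H^\circ_{n_r}+(1-2\gamma)\,\mathbb EH_{n_r}.\tag{A.9}$$

Proposition A.3 applies to $\ell^{(r)}$ with the chosen $\theta$, uniformly in $r$. By Lemma 2.1(b), it applies to $\ell^\circ$ with some positive exponent. Decrease $\eta$ and $a_0$ so that they serve for all these losses. Take union bounds with weights $r^{-2}$ and $n^{-1}\log^{-2}(n+1)$. Almost surely there is a finite $t_0$ such that, for all $r$, $n$, $\nu$ and $\mathbf z$,
$$H^\circ_{n_r}(\mathbf u,\mathbf z)\ge-C\log r-t_0\qquad\text{if }\max_{i\le n_r}|\mathbf x_i^{\mathrm T}\mathbf u|\le a_0,$$
$$H_n^{(r)}(\mathbf 0,\mathbf z)\ge\eta D_n(\mathbf z)-\theta^{-1}\{\log n+2\,\mathrm{LL}(n)+2\log r+t_0\},$$
and (A.5) holds for $H^{(r)}$ with $t=2\log r+t_0$.

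Suppose that $\|\mathbf v_n\|\to\infty$ along a subsequence. When $\kappa_n=\log n$, take $(\mathbf u,\mathbf z)=(\mathbf 0,\mathbf v_n)$. Otherwise take the pair given by Lemma A.4 with $\epsilon=1$; in that case $\mathrm{LL}(B\Lambda_*)\le\kappa_n+o(I_n)$. In both cases $\|\mathbf z\|\to\infty$ and
$$H_n(\mathbf u,\mathbf z)\le\eta D_n(\mathbf z)+o(I_n).$$
Use (A.9) with $r=\lfloor I_n\rfloor$. Since $\kappa_n=O(I_n)$, the preceding lower bounds give
$$(1-2\gamma)\sum_{i\le n_r}w_im_i(b_i^*)\le\kappa_n/\theta+o(I_n),\qquad b_i=\mathbf x_i^{\mathrm T}\mathbf z.\tag{A.10}$$

Choose $L\ge2$ such that $m_i(s,\nu)\ge m_\infty-\gamma$ for $|s|\ge L-1$ and all $i,\nu$. If $|b_i|\ge L$, then $m_i(b_i^*)\ge m_\infty-\gamma$. If $|b_i|<L$, then $m_i(b_i^*)\ge b_i^2/(4KL^2)$. Once $\|\mathbf z\|$ is large, both cases give
$$m_i(b_i^*)\ge(m_\infty-\gamma)\min\{1,b_i^2/\|\mathbf z\|^2\}.$$
The sum in (A.10) is therefore at least $(m_\infty-\gamma)r$, which contradicts (A.8). □

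**Proof of Theorem 3.3.** The functions $\ell_i$ are i.i.d. and satisfy $|\ell_i(s)|\le C\min(1,|s|)$. The variable $\ell_i'(0)$ is centred and nondegenerate, so $\theta^*<\infty$.

Each $\ell_i(s)$ has limits as $s\to\pm\infty$. In the Poisson case this uses the fact that $G(\mu)$ is the mean, under $f(\cdot,\mu)$, of a bounded continuous function of $d(y,\mu)$. The latter converges in law to $0$ as $\mu\to0$, and to $\chi^2_1/2$ as $\mu\to\infty$. Let $\varsigma\in\{-1,1\}$ be such that $m_i(\varsigma s)\to m_\infty$ as $s\to\infty$.

Choose $\theta>\theta^*$ and $\gamma>0$ with
$$\theta(m_\infty+3\gamma)\,c\,(1+\gamma)<1.\tag{A.11}$$
There is $s_0\ne0$ with $\mathbb Ee^{-\theta\ell_i(s_0)}>1$. Since $m_i(s_0)>0$, some $\theta_0\in(0,\theta)$ satisfies $\mathbb Ee^{-\theta_0\ell_i(s_0)}=1$. Under the law with density $e^{-\theta_0\ell_i(s_0)}$, the variable $\ell_i(s_0)$ has a negative mean $-a$.

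Take $\epsilon>0$ with $\theta_0(1+2\epsilon)<\theta$, and put $L=\lceil(1+\epsilon)x/a\rceil$. Under the tilted law, a sum of $L$ terms lies in $[-(1+2\epsilon)x,-x]$ with probability tending to one as $x\to\infty$. Changing back to the original law gives, for large $x$,
$$P\Big\{\sum_{i=1}^L\ell_i(s_0)\le-x\Big\}\ge e^{-\theta x}.\tag{A.12}$$

*The design.* Let $\mathbf e_1,\dots,\mathbf e_k$ now denote the canonical basis. For large $j$, consider the block $(2^j,2^{j+1}]$ and put $r_j=\lceil c\kappa_{2^{j+2}}\rceil=O(j)$. In the first half of the block, insert copies of the basis vectors until each has been used $r_j$ times in total. Then $I_n\ge r_j\ge c\kappa_n$ throughout the next block.

Since $\kappa_{2^j}=O(j)$, infinitely many $j$ satisfy $\kappa_{2^{j+2}}\le(1+\gamma)\kappa_{2^j}$. Select a subsequence of these blocks so sparse that the total length of the earlier selected blocks is $o(r_j)$.

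For a selected block, put
$$\kappa=\kappa_{2^j},\qquad r=r_j,\qquad x=(m_\infty+3\gamma)r,\qquad J=\lceil\kappa e^{\theta x}\rceil,$$
and take $L$ from (A.12). By (A.11), $JL=o(e^\kappa)$. The second half of the block therefore has room for $J$ consecutive runs of length $L$. In the $l$th run use the covariate
$$\varsigma\,\mathrm{sign}(s_0)L^{l-2J}\mathbf e_1.$$
All covariates not yet specified are zero.

*Failure of consistency.* Call a run *favourable* if its sum of the $\ell_i(s_0)$ is at most $-x$. By (A.12), a selected block has no favourable run with probability at most $e^{-\kappa}\to0$. So, almost surely, infinitely many selected blocks contain one.

Let $n$ be the end of a favourable run, with index $l$, and put $v^*=\varsigma|s_0|L^{2J-l}$. Along the selected blocks $|v^*|\to\infty$. Also $|v^*|=o(R_n)$, because $\log|v^*|=o(e^\kappa)$.

The function $F_n$ is a sum of functions of the separate coordinates. Let $F$ be the one for the first coordinate. At $v^*$, the contributions to $F$ are eventually as follows.

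- The $r$ copies of $\mathbf e_1$ contribute at most $(m_\infty+\gamma)r$. This is the strong law for $\sup_{\varsigma s\ge s_1}\ell_i(s)$, with $s_1$ large and fixed.
- Runs in earlier blocks contribute $o(r)$.
- Earlier runs in the same block contribute at most $CL\sum_{p\ge1}L^{-p}=O(1)$.
- The favourable run contributes at most $-x$.

Thus $F(v^*)\le-2\gamma r+o(r)$.

Now fix an integer $T$. On $[-T,T]$, the copies of $\mathbf e_1$ contribute at least $-o(r)$, by the uniform strong law and $m_i\ge0$. All the runs together contribute $o(r)$. Hence, if $\|\mathbf b-\boldsymbol\beta\|\le T$, replacing the first coordinate of $\mathbf b-\boldsymbol\beta$ by $v^*$ eventually gives a point of $\mathcal B_n$ at which the objective is smaller by more than one. This happens infinitely often for every $T$. □

**Proof of Theorem 4.1.** By Theorem 3.2, $\mathbf v=\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\to\mathbf 0$. In the notation of Lemma A.4 with $\epsilon=1$, $B$ is bounded and $\lambda_k$ has the order of $I_n$. By (A.7), almost surely, $\lambda_jv_j^2=O\{\mathrm{LL}(\lambda_j)\}$ for every $j$.

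Since $\sum_{i\le n}w_i(\mathbf x_i^{\mathrm T}\mathbf e_j)^2(\mathbf x_i^{\mathrm T}\mathbf e_l)^2\le C\min(\lambda_j,\lambda_l)$, we get
$$\|\mathbf v\|_4^2=O\{\lambda_k^{-1/2}\mathrm{LL}(\lambda_k)\},\qquad\sum_{i\le n}w_i(\mathbf x_i^{\mathrm T}\mathbf e_j)^2(\mathbf x_i^{\mathrm T}\mathbf v)^2=O\{\mathrm{LL}(\lambda_j)\}.\tag{A.13}$$
For large $n$ we have $\nabla F_n(\mathbf v)=\mathbf 0$. This reads $\mathbf A_n\mathbf v+\nabla F_n(\mathbf 0)=-\mathbf r_1-\mathbf r_2$, where
$$\mathbf r_1=\sum_{i\le n}w_i\mathbf x_i\{m_i'(\mathbf x_i^{\mathrm T}\mathbf v)-q_i\mathbf x_i^{\mathrm T}\mathbf v\},\qquad\mathbf r_2=\sum_{i\le n}w_i\mathbf x_i\{\zeta_i'(\mathbf x_i^{\mathrm T}\mathbf v)-\zeta_i'(0)\}.$$
Lemma 2.1(c) and the Cauchy–Schwarz inequality give $\|\mathbf A_n^{-1/2}\mathbf r_1\|\le C\|\mathbf v\|_4^2$.

For $\Lambda=2^l$, regard $\mathbf e^{\mathrm T}\mathbf r_2$ as a process in $(n,\nu,\mathbf e,\mathbf v)$, restricted by
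$$\|\mathbf e\|\le1,\quad\|\mathbf A_n(\nu)\mathbf e\|\le\Lambda,\quad\sup_i|\mathbf x_i^{\mathrm T}\mathbf v|\le1,\quad\sum_{i\le n}w_i(\mathbf x_i^{\mathrm T}\mathbf e)^2(\mathbf x_i^{\mathrm T}\mathbf v)^2\le\log\Lambda .$$
The process vanishes at $\mathbf v=\mathbf 0$. In (F2), use the pseudometric given by the sup norms of the increments of its summands. The diameter is at most $C\sqrt{\log\Lambda}$. By Lemmas 2.1(a) and A.2, the covering numbers are at most $(C\Lambda/\epsilon)^C$.

Taking $t=\log\Lambda$ and applying the Borel–Cantelli lemma, we see that the process is bounded by $C\log\Lambda$ for all large $l$, almost surely. By (A.13), for large $n$ this applies to $\mathbf e=\mathbf e_j$ with $\Lambda\in[\lambda_j,2\lambda_j)$. Therefore
$$\|\mathbf A_n^{-1/2}\mathbf r_2\|\le C\max_j\lambda_j^{-1/2}\log\lambda_j=O(I_n^{-1/2}\log I_n).$$
The result follows because $\sum_i\mathrm{IF}_{n,i}=-\mathbf A_n^{-1}\nabla F_n(\mathbf 0)$. □
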